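# The Optimal Error of Regularized Modified Basis Pursuit with Designed Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**—Regularized modified basis pursuit (reg-mod-BP) reconstructs a length-$m$ signal that is known to within $\rho$ on a set $T$ of $k$ indices and has $u$ other nonzero entries. Lu and Vaswani bounded its error by a quantity of order $\rho\sqrt k$. We determine how far this can be improved when the $n\times m$ measurement matrix may be designed for $T$. Let $k\le m/2$, $u\ge2$ and $n_0=u\log((m-k)/u)$. If $\min\{n,k\}\ge Cn_0$ and $n\le k+cn_0$, the best bound on the squared error has order
$$\rho^2\Big[(k-n)_+ +\frac{n_0}{\log(e+k/n_0)}\Big].$$
The lower bound holds for every matrix, provided the guarantee either covers all feasible points that cost no more than the true signal, as the original one does, or is stable under approximate sparsity, with any decoder. If $\min\{n,k\}\ge Cn_0\log^3(2u)$, the optimum is attained stably by a matrix with unit-norm columns. For example, if $k=m/10$ and $u\le m^{0.99}$, then $n=k$ measurements give error $O(\rho\sqrt u)$, and no matrix or decoder does better. Measuring $T$ and $T^c$ separately is suboptimal by an unbounded factor.

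**Index Terms**—Compressive sensing, partially known support, lower bounds, Gelfand widths

## I. INTRODUCTION

In this work, we study the smallest error with which a sparse signal can be reconstructed from a support estimate $T$, a signal estimate on $T$, and too few measurements for exact reconstruction. Modified-CS [2] uses only $T$. Reg-mod-BP [1] also confines the solution on $T$ to a box of radius $\rho$. Theorem 2 of [1] bounds its error by $\min\{B_1,B_2\}$, assuming that the restricted isometry constants satisfy $\delta_{2u}\le\sqrt2-1$ and $\delta_{k+2u}<1$. Whenever $B_2\neq0$, the term $B_1$, which is what the box contributes, is at least of order $\rho\sqrt k$. This is the order of the diameter of the box. We ask how much smaller the error can be for the best matrix.

The later work [3] refines the exact reconstruction conditions, and [4] treats a quadratic penalty in place of the box. Guarantees that use only a support estimate are given in [5], [6], [7]. These results do not identify the best error under the box prior.

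The best bound that we can obtain from earlier work spends about $n_0$ measurements on $T^c$ and the rest on $T$. It gives a squared error of order $\rho^2[(k-n)_++n_0]$. The same order follows from the analysis of $\ell_\infty$-constrained basis pursuit with Gaussian matrices in [8]. We show that the two parts of the signal should share their measurements. Sharing divides $n_0$ by $\log(e+k/n_0)$, and our main result is that nothing more can be gained.

Our construction builds on the collision argument for expanders of Berinde et al. [9]; see also [10], [11]. The lower bound starts from the packing and volume argument of [12], [13], which gives the classical bound $n\ge cn_0$ when there is no prior. It also uses a count of rounded patterns, as Nelson and Nguyễn [14] do. They obtain the same ratio of logarithms for a different quantity, the column sparsity of restricted isometries. The new difficulty here is that the columns inside and outside $T$ may have arbitrary, unrelated scales.

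The rest of the paper is arranged as follows. Sec. II defines the guarantees. Sec. III gives the construction and Sec. IV gives the lower bound. Sec. V compares the result with other designs, and Sec. VI concludes. Proofs are in the Appendix.

## II. REGULARIZED MODIFIED BASIS PURSUIT

Fix $T$ with $|T|=k$. We observe $y=Ax$ and know that $\|x_T-\mu_T\|_\infty\le\rho$. Reg-mod-BP solves
$$\min_\beta\|\beta_{T^c}\|_1\quad\text{s.t.}\quad y=A\beta,\ \ \|\beta_T-\mu_T\|_\infty\le\rho. \tag{1}$$
Let $M\triangleq m-k$. We assume throughout that $1\le k\le M$ and $2\le u\le M/16$. Define
$$\ell\triangleq\log\frac Mu,\qquad n_0\triangleq u\ell,\qquad s\triangleq\frac{n_0}{\log(e+k/n_0)},\qquad \psi(t)\triangleq t\log\Big(e+\frac kt\Big),$$
with $\psi(0)=0$. Logarithms are natural, and $'$ denotes transpose. The letters $c,C$ denote positive constants, absolute unless stated otherwise. The $\ell_1$ distance from $v$ to the $u$-sparse vectors is $\sigma_u(v)$. We write $h=(z,v)$ to mean $z=h_T$ and $v=h_{T^c}$.

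Call $\beta$ a *candidate* if it is feasible for (1) and $\|\beta_{T^c}\|_1\le\|x_{T^c}\|_1$. Every minimizer is a candidate, and this is the only property of the minimizer that the proof of the bound $B_1$ in [1] uses. A *decoder* is any map from $(y,\mu_T,\rho)$ to an estimate $\hat x$.

We consider four guarantees for a matrix $A$. Each must hold for all $\rho\ge0$ and all $x,\mu$ with $\|x_T-\mu_T\|_\infty\le\rho$. Here $E\ge0$ and $\gamma\ge1$.

- **(G0)** If $x_{T^c}$ is $u$-sparse, every candidate satisfies $\|\beta-x\|_2\le E\rho$.
- **(G1)** Some decoder satisfies $\|\hat x-x\|_1\le E^2\rho+\gamma\,\sigma_u(x_{T^c})$.
- **(G2)** Some decoder satisfies $\|\hat x-x\|_2\le E\rho+\gamma\,\sigma_u(x_{T^c})/\sqrt u$.
- **(G3)** Some decoder satisfies $\|\hat x-x\|_2\le E\rho$ whenever $x_{T^c}$ is $u$-sparse.

(G0) is the type of statement proved in [1]. (G1) and (G2) are the usual stable guarantees with a term added for the prior. (G3) follows from (G0) and from (G2).

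## III. RECONSTRUCTION ERROR BOUND

We measure each entry on $T$ once and superimpose a sketch $Bx_{T^c}$ on these measurements. An error $v$ outside $T$ then forces the error $-Bv$ on $T$, and the box gives $\|Bv\|_\infty\le2\rho$. So $B$ must reveal $v$ through the largest entry of $Bv$, while having few entries of that size. The following lemma provides such matrices.

**Lemma 1:** Let $U,H$ be integers with either (i) $H=1$ and $U=u$, or (ii) $U=4^{H-1}\ge u$. Let $\Theta\ge\max\{200,H\}$ be an integer and put $d\triangleq16\lceil5\ell/\log\Theta\rceil$. There is a matrix $G$ with $M$ columns, made of $H$ levels of $\Theta^2dU$ rows each, with the following properties. In level $j\in\{0,\dots,H-1\}$, every column has exactly $d2^j$ nonzero entries, all equal to $2^{-j}$. In case (i), for all $v$ and all $|\Delta|\le u$,
$$\|v_\Delta\|_1\le u\|Gv\|_\infty+\tfrac18\|v\|_1. \tag{2}$$
In case (ii), for all $v$,
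$$\|v\|_2\le2\sqrt U\|Gv\|_\infty+2\|v\|_1/\sqrt U, \tag{3}$$
$$\|Gv\|_2\le C\sqrt{dU}\Big(\|Gv\|_\infty+\frac{\|v\|_1}U+\frac{\|v\|_2}{\sqrt U}\Big). \tag{4}$$

Inequality (2) is the expander estimate of [9], used here with small degree. Case (ii) is what gives stability in $\ell_2$.

**Theorem 1 (Reconstruction Error Bound):** There are absolute constants $C,\gamma_0$ such that the following holds with $E^2=C[(k-n)_++s]$ and $\gamma=\gamma_0$. Suppose $\min\{n,k\}\ge Cn_0$.

1) Some $n\times m$ matrix satisfies (G0).
2) Some $n\times m$ matrix satisfies (G1), with reg-mod-BP as the decoder.
3) If $\min\{n,k\}\ge Cn_0\log^3(2u)$, some $n\times m$ matrix with unit-norm columns satisfies (G2), with reg-mod-BP as the decoder. For $n\le k$ it also satisfies $A_TA_T'\succeq I$.

Notice that the theorem allows $n\le k$, whereas $\delta_{k+2u}<1$ forces $n\ge k+2u$. The matrices depend on $T$, but not on $\mu$, $\rho$ or $x$.

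## IV. LOWER BOUND AND OPTIMAL ERROR

The lower bound rests on a statement about null spaces that is unchanged when $A_{T^c}$ is rescaled. Unless $n-k$ is comparable to $n_0$, some null vector is nearly sparse outside $T$ and is either zero or spread out on $T$.

**Lemma 2:** Let $1\le u'\le M/16$ be an integer, $0<\eta\le1/2$ and $F\ge0$. Suppose that every nonzero $(z,v)\in\ker A$ with $\sigma_{2u'}(v)\le\eta\|v\|_1$ satisfies $z\ne0$ and $\|z\|_2\le F\|z\|_\infty$. Then
$$u'\log\frac M{u'}\le C\log\frac1\eta\,\big[(n-k)_++\psi(F^2)\big].$$

**Theorem 2 (Lower Bound):** Let $A$ be any $n\times m$ matrix.

1) Each of (G0)–(G3) implies $E^2\ge k+2u-n$.
2) Each of (G0)–(G2), with $\gamma=1$ in the case of (G0), implies
$$(n-k)_++E^2\log\Big(e+\frac k{E^2}\Big)\ \ge\ \frac{c\,n_0}{\log(2\gamma)}. \tag{5}$$
3) Suppose that $n\le k$, the columns of $A$ have norm at most one, and $A_TA_T'\succeq\kappa^{-2}I$ with $\kappa\ge1$. Then (G3) implies $\psi(E^2)\ge cn_0/\log(2\kappa)$.

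Inequality (5) gives the rate at which error on $T$ can be exchanged for measurements. It cannot hold for (G3) without a further assumption, because a generic matrix with $k+2u$ rows and exhaustive search give $E=0$. Together, the two theorems determine the optimal error.

**Corollary 1 (Optimal Error):** Fix $\gamma\ge\gamma_0$ and $\kappa\ge1$, and let the constants depend on them. Suppose $\min\{n,k\}\ge Cn_0$ and $n\le k+cn_0$. For (G0), and for (G1), the infimum of $E$ over all $n\times m$ matrices satisfies
$$E^2\ \asymp\ (k-n)_++\frac{u\log(M/u)}{\log\big(e+\frac{k}{u\log(M/u)}\big)}. \tag{6}$$
If $\min\{n,k\}\ge Cn_0\log^3(2u)$, then (6) also holds for (G2). If in addition $n\le k$, it holds for (G3) over the matrices in part 3 of Theorem 2.

Thus the optimal error stays at order $\rho\sqrt s$ throughout $k-s\le n\le k+cn_0$. Once $n\ge k+Cn_0$ it is zero, since one can measure $x_T$ directly and use basis pursuit on $T^c$ [15].

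## V. COMPARISONS WITH OTHER DESIGNS

### A. Reconstruction Error Comparisons

Take $n=k=m/10$ and $u\le m^{1-\theta}$, with $\theta\in(0,1)$ fixed and $m$ large. Then $s\asymp u$. By Theorem 1 and part 1 of Theorem 2, the optimal error has order $\rho\sqrt u$. This holds even for (G3), with no restriction on the matrix or the decoder. Two natural designs do worse.

*Gaussian matrices.* If $A$ has i.i.d. Gaussian entries, the null space of $A_T$ with one more column appended is a uniformly random line. Inequality (11) in the Appendix then gives $E\ge c\sqrt{k/\log k}$ with high probability, for every decoder.

*Separate measurements.* Suppose $A$ is block diagonal, with $r$ rows acting on $T^c$. Each of (G0)–(G2), with $\gamma$ fixed, forces $r\ge cn_0$ by the classical bound [12], [13]. Also $\dim\ker A_T\ge k-n+r$, so $E^2\ge k-n+cn_0$. In the example the error is at least of order $\rho\sqrt{u\log m}$.

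### B. Gelfand Width Comparisons

The Gelfand width of a set $W$ is $d^n(W)\triangleq\inf_A\sup\{\|h\|_2:h\in W\cap\ker A\}$, where $A$ has $n$ rows. Widths of products of octahedra, in a mixed norm, were studied in [16]. The box prior leads to the product of a cube and an octahedron. Write $B_p^k$ for the unit ball of $\ell_p^k$.

**Corollary 2:** Fix $\theta\in(0,1)$ and let $W=B_\infty^k\times k^\theta B_1^k$. For large $k$ and $k/2\le n\le k$,
$$d^n(W)\asymp\sqrt{k-n+k^\theta},$$
with constants depending on $\theta$. At $n=k$, every matrix that measures the two factors separately gives at least $c\,k^{\theta/2}(\log k)^{1/4}$.

So the width of a product can be smaller, by an unbounded factor, than what any division of the measurements between the factors achieves.

## VI. CONCLUSIONS

We found the order of the smallest error that the prior of reg-mod-BP permits when the matrix is designed for $T$, and showed that reg-mod-BP attains it. In the range of Corollary 1, the factor $\sqrt k$ of [1] can be replaced by $\sqrt{(k-n)_++s}$ and by nothing of smaller order.

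Two questions remain. For (G2) with $Cn_0\le\min\{n,k\}<Cn_0\log^3(2u)$, separate measurements match our lower bound on $E^2$ only to within a factor $O(\log\log u)$ as $u\to\infty$. Also, our lower bounds apply to a single matrix that must serve every $T$, but our constructions do not. We do not know the optimal error in that setting.

## VII. APPENDIX

### A. Key Lemmas

We use four standard facts.

**(F1)** A $D$-dimensional subspace of $\mathbb R^k$, $D\ge1$, contains a vector of $\ell_\infty$ norm one with at least $D$ entries equal to $\pm1$. Any vertex of its intersection with the cube will do.

**(F2)** For $u'<M$ there are at least $(M/4u')^{u'/2}$ subsets of $\{1,\dots,M\}$ of size $u'$ whose pairwise intersections are smaller than $u'/2$ [15, Lemma 10.12]. If $M\ge16u'$, the logarithm of this number is at least $\frac{u'}4\log\frac M{u'}$.

**(F3)** The unit ball of a $D$-dimensional normed space is covered by $(1+2/\delta)^D$ balls of radius $\delta$ centered in it [15, Prop. C.3].

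**(F4)** Let $X$ count the events that occur in a sequence. Suppose their conditional probabilities, given the past, have deterministic upper bounds with sum at most $\bar\mu$. Then $\Pr(X\ge x)\le(e\bar\mu/x)^x$ for $x>0$. This is Chernoff's bound.

Take the parameters of Lemma 1, and put $b\triangleq\Theta^2dU$ and $w_t\triangleq1+\log_+(U/t)$. Consider bipartite graphs with $M$ columns and $H$ levels of $b$ rows, in which each column has $d2^j$ neighbors in level $j$. Let $e_j(S,R)$ count the edges between a column set $S$ and the level-$j$ part $R_j$ of a row set $R$.

A *labeling* of $S$ assigns $a_i\in\{0,\dots,H\}$ to each $i\in S$. The edges of column $i$ in levels $j<a_i$ are called *marked*. Let $t_j\triangleq|\{i\in S:a_i>j\}|$. The labeling is *admissible* if $\sum_j4^jt_j\le2U$. Let $R(S,a)$ be the set of rows that meet a marked edge, and define
$$X(S,a)\triangleq\sum_je_j(S,R(S,a))-|R(S,a)|.$$

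**Lemma 3:** There is such a graph in which every set $S$ of $t\ge1$ columns has the following properties.

1) $X(S,a)\le dtw_t/16$ for every admissible labeling.
2) If $H=1$, then $X(S,a)\le dt/16$ for every admissible labeling.
3) For every level $j$ and every row set $R$ with $|R|\ge dU$,
$$e_j(S,R)\le2e\Theta\,td2^j|R_j|/b+dtw_t+5|R|.$$

**Lemma 4:** Let $t,\lambda>0$. Suppose a finite family of points of $\mathbb R^k$ has pairwise squared $\ell_2$ distances at most $t\lambda^2$. Then a subfamily containing at least a fraction $e^{-66\psi(t)}$ of its members has $\ell_\infty$ diameter at most $\lambda/4$.

For a symmetric convex set $K\subseteq\mathbb R^k$, define
$$\phi(K)\triangleq\sup\{\|z\|_2^2:z\in K,\ \|z\|_\infty\le1\},\qquad K^S\triangleq\{z\in K:z_S=0\}.$$
The next lemma handles the arbitrary scaling of the columns. After a few coordinates are set to zero, the number of large entries decays geometrically with the scale.

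**Lemma 5:** If $\phi(K)\le t$, there is a set $S$ with $|S|\le512t$ such that $\phi(4^{-j}K^S)\le2^{-j}t$ for all integers $j\ge0$.

### B. Proof of Lemma 3

Choose the neighbors of each column in each level uniformly and independently, and expose the edges one at a time. Since $d2^j\le d\sqrt U\le b/2$, each edge is conditionally uniform on at least $b/2$ rows. We will use $\ell\ge2$, $d\log\Theta\ge80\ell$, and
$$\log\binom Mt\le t(\ell+w_t)\le2\ell tw_t.$$

*Property 1.* Fix $(S,a)$ and expose the marked edges first. Then $X(S,a)$ counts the edges that land on a row already met by a marked edge. Level $j$ has at most $d2^jt_j$ such rows. So (F4) applies with
$$\bar\mu=\sum_jtd2^j\cdot\frac{2d2^jt_j}b\le\frac{4td}{\Theta^2}.$$
Since $\Theta\ge64e$, the probability of failure is at most $\Theta^{-dtw_t/16}\le e^{-5\ell tw_t}$.

An admissible labeling has $\sum_i4^{a_i}\le6U+t$. By Jensen's inequality, $\sum_ia_i\le t\log_4(1+6U/t)\le1.5\,tw_t$. Hence $S$ has at most $2^{2.5tw_t}\le e^{\ell tw_t}$ admissible labelings. The total probability of failure is at most $\sum_{t\ge1}e^{-2\ell t}<0.02$.

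*Property 2.* Here $t_0\le\min\{t,2U\}$, so $\bar\mu\le4td\,e^{1-w_t}/\Theta^2$. As $d\ge16$, the probability of failure is at most
$$(\Theta^{-1}e^{1-w_t})^{dt/16}\le e^{-5\ell t-(w_t-1)t}.$$
There are at most $2^te^{t(\ell+w_t)}$ labeled sets of size $t$. The total is again at most $\sum_{t\ge1}e^{-2\ell t}$.

*Property 3.* Fix $S,R,j$ and let $r=|R|$. Apply (F4) with $\bar\mu=2td2^j|R_j|/b$. The probability of failure is at most $\Theta^{-dtw_t-5r}$. For $r\ge dU$, the number of row sets of size $r$ is at most $(eHb/r)^r\le(eH\Theta^2)^r\le\Theta^{4r}$. Summing over $S,R,j$ gives at most $0.02\,H/(\Theta-1)<0.03$.

All three properties therefore hold with positive probability. ∎

### C. Proof of Lemma 1

Let $\Gamma$ be the adjacency matrix of the graph in Lemma 3. Obtain $G$ by multiplying level $j$ of $\Gamma$ by $2^{-j}$. Fix $v\neq0$, order the columns so that $|v_1|\ge|v_2|\ge\cdots$, and put $g=\|Gv\|_\infty$.

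We have $tw_t\le\sum_{i\le t}w_i$ and $\sum_i\log_+^2(U/i)\le\int_0^U\log^2(U/x)\,dx=2U$. Summation by parts and Cauchy–Schwarz therefore give, for numbers $c_i\ge0$,
$$\sum_{i\le t}c_i\le Ytw_t\ \text{ for all }t\quad\Longrightarrow\quad\sum_ic_i|v_i|\le Y\big(\|v\|_1+\sqrt{2U}\|v\|_2\big). \tag{7}$$

*A collision inequality.* Take an admissible labeling of all the columns with $a_1\ge a_2\ge\cdots$, and let $R$ be the set of rows meeting a marked edge. The *owner* of a row in $R$ is its first neighbor. The owner's edge is marked, because the labels are nonincreasing.

Let $o_i$ be the number of rows owned by $i$. Let $c_i$ be the number of edges from $i$ to rows of $R$ owned by other columns. Every marked edge ends in $R$, so $o_i+c_i\ge d(2^{a_i}-1)$. The rows of $R$ adjacent to $\{1,\dots,t\}$ are exactly those owned by these columns. Hence
$$\sum_{i\le t}c_i=X(\{1,\dots,t\},a).$$
The triangle inequality in each row gives
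$$\sum_i(o_i-c_i)|v_i|\le\sum_{r\in R}|(\Gamma v)_r|\le g\sum_j2^j|R_j|\le gd\sum_j4^jt_j.$$
Therefore
$$d\sum_i(2^{a_i}-1)|v_i|\le gd\sum_j4^jt_j+2\sum_ic_i|v_i|. \tag{8}$$

*Proof of (2).* Give label 1 to the first $u$ columns and label 0 to the others. Property 2 and summation by parts give $\sum_ic_i|v_i|\le d\|v\|_1/16$. Now (8) gives (2).

*Proof of (3).* Put $\tau=\|v\|_2/\sqrt U$ and $a_i=|\{j\ge0:2^j\tau\le|v_i|\}|$. Then $a_i\le H$ and
$$\sum_j4^jt_j\le\tfrac43\sum_iv_i^2/\tau^2=\tfrac43U,$$
so the labeling is admissible. Also $2^{a_i}>|v_i|/\tau$. Combining (8), property 1 and (7),
$$\sqrt U\|v\|_2-\|v\|_1\le\tfrac43Ug+\tfrac18\big(\|v\|_1+\sqrt{2U}\|v\|_2\big).$$
This implies (3).

*Proof of (4).* Let $\alpha$ be the sum in parentheses in (4). Let $f_1\ge f_2\ge\cdots$ be the sorted absolute entries of $Gv$. For $r>dU$, write $r=LdU$, and let $R$ be the rows carrying $f_1,\dots,f_r$. Put $\omega_i=\sum_{p\in R}G_{pi}$. Property 3 and the trivial bound $e_j\le td2^j$ give
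$$\sum_{i\le t}\omega_i\le\frac{2e\,tdL}\Theta+2dtw_t+\sum_j\min\{td,5r2^{-j}\}\le Cdtw_t\Big(1+\log L+\frac L\Theta\Big).$$
The last step uses $\sum_{j\ge0}\min\{1,x2^{-j}\}\le3+\log_+x/\log2$ with $x=5LU/t$.

Since $rf_r\le\sum_i\omega_i|v_i|$, (7) gives
$$f_r\le C\alpha\Big(\frac{1+\log L}L+\frac1\Theta\Big).$$
Considering which of the two terms is larger, we get
$$f_r^2\le C\alpha^2\Big(\frac{1+\log L}L\Big)^2+\frac{C\alpha f_r}\Theta.$$
Sum over $r>dU$. The first terms total at most $C\alpha^2dU$, because $((1+\log L)/L)^2$ is decreasing and integrable on $[1,\infty)$. So do the second terms, because $\sum_rf_r\le Hd\|v\|_1\le\Theta dU\alpha$. Finally, $f_r\le\alpha$ for $r\le dU$. This proves (4). ∎

### D. Proof of Theorem 1

For parts 1 and 2, use case (i) of Lemma 1. For part 3, use case (ii) with $U$ the smallest power of 4 that is at least $64u$. Put
$$p=\min\{n,k\}-1,\qquad\Theta=\Big\lfloor\Big(\frac{\min\{n,k\}}{10^4n_0}\Big)^{1/3}\Big\rfloor.$$
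The hypotheses ensure $\Theta\ge\max\{200,H\}$. Then $d\le32\ell$ and $U<256u$, so $G$ has at most $8192\,\Theta^3n_0\le p$ rows. Pad it with zero rows to have $p$ rows. We claim that
$$(k-p)+du\le C[(k-n)_++s]. \tag{9}$$
Indeed, $k-p=(k-n)_++1$, and $u\le2s$ because $k\le M$. If $n\le k/2$, then $du\le32n_0\le C(k-n)$. Otherwise $\log\Theta\ge c\log(e+k/n_0)$, so $du\le C(u+s)$.

List the indices of $T$ first. With $B$ a multiple of $G$, define
$$A=\begin{bmatrix}I_p&0&B\\0&\mathbf 1_{k-p}'&0\end{bmatrix},$$
and append zero rows if $n>k$. The columns of $A_T$ have unit norm, and $A_TA_T'\succeq I$ when $n\le k$.

Let $\beta$ be a candidate and $h=\beta-x=(z,v)$. Put $\sigma=\sigma_u(x_{T^c})$ and $g=\|Gv\|_\infty$. Then $\|z\|_\infty\le2\rho$, and the first $p$ entries of $z$ equal $-Bv$. Let $\Delta$ index the $u$ largest entries of $x_{T^c}$. From $\|\beta_{T^c}\|_1\le\|x_{T^c}\|_1$ we get
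$$\|v\|_1\le2\|v_\Delta\|_1+2\sigma. \tag{10}$$
In case (i), (2) and (10) give $\|v\|_1\le3(ug+\sigma)$.

*Part 1.* Take $B=\sqrt u\,G$. Here $\sigma=0$ and $g\le2\rho/\sqrt u$, so $\|v\|_2\le\|v\|_1\le6\sqrt u\,\rho$. Also $\|Bv\|_2^2\le\|Bv\|_\infty\|Bv\|_1\le12du\rho^2$. Hence
$$\|h\|_2^2\le[4(k-p)+12du+36u]\rho^2.$$

*Part 2.* Take $B=G/d$. Then $g\le2d\rho$ and $\|Bv\|_1\le\|v\|_1$. Hence
$$\|h\|_1\le[2(k-p)+12du]\rho+6\sigma.$$

*Part 3.* All columns of $G$ have the same norm $\nu$, with $d\le\nu^2\le2d$. Take $B=G/\nu$, so that $g\le2\sqrt{2d}\,\rho$. By (3), (10) and $U\ge64u$,
$$\|v\|_2\le2\sqrt Ug+\tfrac12\|v\|_2+4\sigma/\sqrt U.$$
Thus $\|v\|_2\le4\sqrt Ug+\sigma/\sqrt u$, and (10) gives $\|v\|_1\le C(ug+\sigma)$. By (4), $\|Bv\|_2\le C(\sqrt u\,g+\sigma/\sqrt u)$. Hence
$$\|h\|_2\le2\rho\sqrt{k-p}+C\big(\sqrt{du}\,\rho+\sigma/\sqrt u\big).$$

In each case, (9) completes the proof. ∎

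### E. Proofs of Lemmas 4 and 5

*Lemma 4.* Fix a member $z^0$. For each member $z$, round $4(z-z^0)/\lambda$ to a nearest integer vector $\xi$. Rounding at most doubles each absolute entry, so $\|\xi\|_1\le\|\xi\|_2^2\le64t$. With $q=t/(k+2t)$, the number of such integer vectors is at most
$$q^{-64t}\sum_{\xi\in\mathbb Z^k}q^{\|\xi\|_1}=q^{-64t}\Big(\frac{1+q}{1-q}\Big)^k\le\Big(2+\frac kt\Big)^{64t}e^{2t}\le e^{66\psi(t)}.$$
Members with the same $\xi$ are within $\lambda/4$ of each other in $\ell_\infty$. Keep the largest class. ∎

*Lemma 5.* We first find a set $S$ with $|S|\le256t$ and $\phi(K^S/4)\le t/2$. Suppose there is none. Starting from $S_0=\emptyset$, for $a=1,\dots,8$ choose
$$z^a\in K^{S_{a-1}}/4,\qquad\|z^a\|_\infty\le1,\qquad\|z^a\|_2^2>t/2,$$
and put $S_a=S_{a-1}\cup\{i:|z_i^a|>1/8\}$. We check that $|S_a|\le256t$, so that each choice is possible.

Every signed sum $\frac12(\pm z^1\pm\dots\pm z^a)$ lies in $K$, since each $4z^j\in K$ and $a\le8$. In each coordinate at most one of $z^1,\dots,z^a$ exceeds $1/8$ in absolute value, because all later ones vanish there. So the signed sum has $\ell_\infty$ norm at most one, and its squared $\ell_2$ norm is at most $t$. Averaging over the signs gives
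$$\sum_{j\le a}\|z^j\|_2^2\le4t.$$
Hence $|S_a|\le64\cdot4t$, as required. At $a=8$ the left side exceeds $4t$, a contradiction.

Now repeat this step with $K^S/4$ and $t/2$ in place of $K$ and $t$, and so on. The union of the resulting sets has size at most $256t\sum_{j\ge0}2^{-j}=512t$ and has the stated property. ∎

### F. Proof of Lemma 2

Define
$$\mathcal C=\{(z,v)\in\ker A:\ \|v\|_1=1,\ \sigma_{2u'}(v)\le\eta/3\}.$$

*Step 1: removing few coordinates.* We find $S\subseteq T$ with $|S|\le2048F^2$ such that $A_{T\setminus S}$ is injective.

Suppose $\mathcal C$ is empty. The hypothesis with $v=0$ and (F1) give $\dim\ker A_T\le F^2$, so such a set exists.

Suppose $\mathcal C$ is not empty. By compactness, $\|z\|_\infty$ attains its minimum on $\mathcal C$ at some $(z^*,v^*)$. The minimum is positive by hypothesis. Rescale $A_{T^c}$ so that it equals one; this does not affect the hypothesis. Put
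$$K=\{z:\ (z,v)\in\ker A\text{ for some }v\text{ with }\|v\|_1\le\eta/3\}.$$
Let $z\in K$ with $\|z\|_\infty\le1$, and let $v$ be as in this definition. Then
$$\sigma_{2u'}(v^*\pm v)\le2\eta/3\le\eta\|v^*\pm v\|_1.$$
So $\|z^*\pm z\|_2\le2F$, and hence $\|z\|_2\le2F$. Thus $\phi(K)\le4F^2$.

Take $S$ from Lemma 5 with $t=4F^2$. Since $\phi(4^{-j}K^S)<1$ for large $j$, the set $K^S$ contains no line. Therefore $A_{T\setminus S}$ is injective.

*Step 2: a packing modulo the remaining columns.* The quotient of $\mathbb R^n$ by the range of $A_{T\setminus S}$ has dimension $D=n-k+|S|$. Let $P$ be the image of $A_{T^c}B_1^M$ in this quotient. Let $\mathcal V$ consist of the vectors $(2/u')\mathbf 1_\Delta$, with $\Delta$ ranging over the sets in (F2). Their images lie in $2P$.

By (F3), $2P$ is covered by at most $(1+24/\eta)^D$ translates of $(\eta/6)P$ centered in $2P$. So there are a vector $\bar v$ and a subfamily $\mathcal V_1$ with $|\mathcal V_1|\ge(1+24/\eta)^{-D}|\mathcal V|$ such that, for each $v\in\mathcal V_1$,
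$$(z_v,\ v-\bar v+e_v)\in\ker A$$
for some $z_v$ vanishing on $S$ and some $e_v$ with $\|e_v\|_1\le\eta/6$.

For distinct $v,\tilde v\in\mathcal V_1$, consider the difference $(\zeta,\xi)$ of these null vectors. Since $2<\|v-\tilde v\|_1\le4$, we have
$$1<\|\xi\|_1\le5,\qquad\sigma_{2u'}(\xi)\le\eta/3.$$
Hence $(\zeta,\xi)/\|\xi\|_1\in\mathcal C$. If $\mathcal C$ is empty, this shows $|\mathcal V_1|=1$. Otherwise, with $j_0=\lceil\log_4(15/\eta)\rceil$, every such difference satisfies
$$\|\zeta\|_\infty>1,\qquad\|\zeta\|_2\le F\|\zeta\|_\infty,\qquad\zeta\in4^{j_0}K^S.$$

*Step 3: descending through the scales.* Assume $\mathcal C\neq\emptyset$. Suppose a subfamily of the $z_v$ has $\ell_\infty$ diameter at most $4^j$. Its squared $\ell_2$ diameter is then at most $\tau_j16^j$, where
$$\tau_j=\begin{cases}4F^22^{-(j-j_0)},&j\ge j_0\quad\text{(by Lemma 5)},\\F^2,&j<j_0.\end{cases}$$
Lemma 4 reduces the $\ell_\infty$ diameter to $4^{j-1}$ and keeps at least a fraction $e^{-66\psi(\tau_j)}$ of the members.

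Start with $j$ large enough for the whole finite family, and descend to $j=1$. The final subfamily has diameter at most one, so it has a single member. Using $\psi(2^{-i}t)\le(1+i)2^{-i}\psi(t)$ and $\psi(4t)\le4\psi(t)$, we get
$$\log|\mathcal V_1|\le66\sum_{j\ge1}\psi(\tau_j)\le66(16+j_0)\psi(F^2).$$

In both cases, therefore,
$$\frac{u'}4\log\frac M{u'}\le\log|\mathcal V|\le\big[(n-k)_++2048F^2\big]\log\Big(1+\frac{24}\eta\Big)+C\psi(F^2)\log\frac1\eta.$$
Since $F^2\le\psi(F^2)$, the lemma follows. ∎

### G. Proof of Theorem 2

Let $h=(z,v)\in\ker A$. Write $v=v^1+v^2$, where $v^1$ keeps the $u$ largest entries of $v$. Take $\mu=0$ and $\rho=\|z\|_\infty/2$. The signals $(z/2,v^1)$ and $(-z/2,-v^2)$ satisfy the prior, have the same measurements, and differ by $h$. Also $\sigma_u(v^1)=0$ and $\sigma_u(v^2)=\sigma_{2u}(v)$. By the triangle inequality,
$$\text{(G3)}\ \Longrightarrow\ \|h\|_2\le E\|z\|_\infty\quad\text{if $v$ is $2u$-sparse}, \tag{11}$$
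$$\text{(G1)}\ \Longrightarrow\ \|h\|_1\le E^2\|z\|_\infty+\gamma\,\sigma_{2u}(v), \tag{12}$$
$$\text{(G2)}\ \Longrightarrow\ \|h\|_2\le E\|z\|_\infty+\gamma\,\sigma_{2u}(v)/\sqrt u. \tag{13}$$

*Part 1.* The null vectors whose $v$ is supported on a fixed set of size $2u$ form a space of dimension at least $k+2u-n$. By (11) or (12), the map $h\mapsto z$ is injective on it. Apply (F1) to the image, and use (11) or (12) again.

*Part 2.* We verify the hypothesis of Lemma 2 in each case.

Under (G0), suppose $\sigma_u(v)\le\|v\|_1/2$. Then $(z/2,v^2)$ is a candidate for the signal $(-z/2,-v^1)$, so $\|h\|_2\le E\|z\|_\infty/2$. Use $u'=\lfloor u/2\rfloor\ge u/3$, $\eta=1/2$ and $F=E$.

Under (G1), use $u'=u$ and $\eta=1/(2\gamma)$. If $\sigma_{2u}(v)\le\eta\|v\|_1$, then (12) gives $\|h\|_1\le2E^2\|z\|_\infty$. So we may take $F^2=2E^2$.

Under (G2), use $u'=u$ and $\eta=1/(6\gamma)$. If $\sigma_{2u}(v)\le\eta\|v\|_1$, then $\|v\|_1\le2\sqrt{2u}\|v\|_2$. The last term of (13) is then at most $\|h\|_2/2$, so we may take $F=2E$.

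In each case Lemma 2 gives (5).

*Part 3.* Part 1 gives $E>0$. For each set $\Delta$ in (F2), with $u'=u$, choose a sign vector $v^\Delta$ supported on $\Delta$ with $\|A_{T^c}v^\Delta\|_2\le\sqrt u$. One exists by averaging over the signs. There is then $z^\Delta$ with $(z^\Delta,v^\Delta)\in\ker A$ and $\|z^\Delta\|_2\le\kappa\sqrt u$. These null vectors are more than $\sqrt u$ apart in $\ell_2$.

Suppose a subfamily of the $z^\Delta$ has $\ell_2$ diameter at most $Y$. Apply Lemma 4 with $t=E^2$ and $\lambda=Y/E$. By (11), the retained null vectors, and hence their $z$ parts, have $\ell_2$ diameter at most $Y/4$. Starting from $Y=2\kappa\sqrt u$, only one member remains after $\lceil\log_4(2\kappa)\rceil$ steps. Thus
$$n_0/4\le66\lceil\log_4(2\kappa)\rceil\,\psi(E^2).\qquad∎$$

### H. Proofs of the Corollaries

*Corollary 1.* The upper bounds are Theorem 1. For the lower bounds, Theorem 2 gives $E^2\ge(k-n)_+$. It also gives $\psi(E^2)\ge c'n_0$, once the constant $c$ in $n\le k+cn_0$ is small enough.

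The function $\psi$ is increasing, and $\log(e+k/s)\le2\log(e+k/n_0)$. Hence, for $0<\varepsilon<1$,
$$\psi(\varepsilon s)\le\varepsilon\big(2+\log(1/\varepsilon)\big)n_0.$$
This is less than $c'n_0$ for a small constant $\varepsilon$, so $E^2\ge\varepsilon s$. ∎

*Corollary 2.* Take $M=k$ and $u=\lfloor k^\theta\rfloor$, so that $s\asymp u$. Part 3 of Theorem 1 and (13) give
$$d^n(W)\le E+\gamma_0k^\theta/\sqrt u\le C\sqrt{k-n+k^\theta}.$$
For the lower bound, apply (F1) to the null vectors supported on $T$ and $u$ fixed further indices. This gives a null vector in $W$ of norm at least $\sqrt{k+u-n}$.

Finally, let $n=k$, and suppose $r$ rows measure the second factor and $k-r$ rows measure the first. By (F1), the first factor contains a null vector of norm at least $\sqrt r$. This suffices if $r\ge k^\theta\sqrt{\log k}$. Otherwise, use the Garnaev–Gluskin bound [17],
$$d^r(B_1^k)\ge c\min\big\{1,\sqrt{\log(ek/r)/r}\big\}\qquad(r<k).$$
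It shows that the second factor contains a null vector of norm at least $c\,k^{\theta/2}(\log k)^{1/4}$. ∎
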